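# A short proof of full support for shape restricted Bernstein priors

Claude

*Autonomous unpublished manuscript*

**Abstract:** Chang, Chien, Hsiung, Wen and Wu (2007) showed that Bernstein polynomials with monotone, concave or unimodal coefficients are dense in the corresponding classes of functions, and that priors built on them charge every neighborhood in those classes. We give a short, self-contained proof of all these statements, including the cases whose proofs were omitted. One monotone quotient replaces Descartes' rule and the accompanying case analysis, one formula gives both the concave and the unimodal approximations, and the three support results follow together from continuity.

## 1. Introduction

A prior for shape restricted regression should select only curves of the prescribed shape, and should give positive probability to every neighborhood of every such curve. Bernstein polynomials suit this task because their shape is controlled by linear inequalities on their coefficients. Petrone [11] used them to construct priors on distribution functions, Chang et al. [3] applied them to convex cumulative hazards, and Wang and Ghosh [13] studied the related sieves for regression.

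This paper concerns the main result of Chang et al. [2], which identifies the closures of three families of Bernstein polynomials (their Proposition 2) and shows that the associated priors have full support (their Propositions 3–5). It rests on a description of shape in terms of coefficients (their Proposition 1). There, unimodality is derived from Descartes' rule and an examination of the endpoints, written out for one configuration of coefficients. The proofs of the unimodal approximation and of two of the three support results are omitted. Later applications, such as Chien et al. [4] and Vellanki et al. [12], refer back to [2] for proofs.

We need some notation. For $a=(a_0,\dots,a_n)\in\mathbb R^{n+1}$, put

$$
\varphi_{i,n}(t)=\binom ni t^i(1-t)^{n-i},\qquad F_a(t)=\sum_{i=0}^n a_i\varphi_{i,n}(t),\qquad 0\le t\le1 .
$$

The results of [2] are stated on $[0,\tau]$. Rescaling to $\tau=1$ preserves shapes and coefficients and changes the metrics below by at most a constant factor, so nothing is lost. Monotonicity is meant in the weak sense, and derivatives at the endpoints are one-sided. The three classes of functions are:

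- $S_1$, the continuous increasing functions;
- $S_2$, the $F\in C^1[0,1]$ with $F'$ decreasing and $F'(0)\ge0\ge F'(1)$;
- $S_3$, the $F\in C^1[0,1]$ for which some $s\in[0,1]$ satisfies $F'(0)=F'(s)=0$ and $(s-t)F'(t)\ge0$ for all $t$.

We use $d_1(f,g)=\|f-g\|_\infty$ on $C[0,1]$, and $d_2(f,g)=d_3(f,g)=\|f-g\|_\infty+\|f'-g'\|_\infty$ on $C^1[0,1]$. For $n\ge k$, the coefficient sets $B_n^{(k)}\subset\mathbb R^{n+1}$ are defined by

$$
\begin{aligned}
B_n^{(1)}&:\quad a_0\le a_1\le\dots\le a_n;\\
B_n^{(2)}&:\quad a_0<a_1,\quad a_{n-1}>a_n,\quad a_{i-1}+a_{i+1}\le2a_i\ \ (0<i<n);\\
B_n^{(3)}&:\quad a_0=a_1<a_2\le\dots\le a_l\ge\dots\ge a_{n-1}>a_n\ \text{ for some } 2\le l\le n-1 .
\end{aligned}
$$

Let $\mathcal D_3$ be the set of all $F_a$ with $a\in\bigcup_nB_n^{(3)}$. For $k=1,2$, let $\mathcal D_k$ be the set of non-negative linear combinations of the $F_a$ with $a\in\bigcup_nB_n^{(k)}$. A Bernstein prior is a probability measure $\pi$ on $\bigcup_n(\{n\}\times\mathbb R^{n+1})$.

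Our aim is to prove, using only calculus and the variance of the binomial distribution, that $S_k$ is the closure of $\mathcal D_k$ and is the support of the corresponding priors. The devices involved are not new. Dividing a polynomial with one sign change by a power of its variable is a classical way to isolate its positive root (compare Pólya and Szegő [10], Part III), and is a form of the monotone likelihood ratio argument (Karlin [6]). The variance estimate is Bernstein's [1], in the form used by Korovkin [7]. The idea of sampling $F'$ and perturbing the end coefficients comes from the concave case in [2]. What we contribute is an arrangement of these devices that covers every case in a few lines.

Section 2 contains the whole proof, taking shape, approximation and support in turn. Section 3 compares it with the earlier arguments.

## 2. The Bernstein priors

### 2.1. Bernstein polynomial geometry

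Throughout, $m=n-1$. Term-by-term differentiation gives

$$
F_a(0)=a_0,\qquad F_a'=F_c,\qquad\text{where } c_i=n(a_{i+1}-a_i),\quad 0\le i\le m. \tag{2.1}
$$

We call $c$ the *slope vector* of $a$. We say that $c$ *changes sign once* if it has both positive and negative entries, and every positive entry precedes every negative one. In these terms,

$$
\begin{aligned}
a\in B_n^{(2)}&\iff c_0>0>c_m\ \text{ and } c \text{ is decreasing},\\
a\in B_n^{(3)}&\iff c_0=0,\ \ c_1>0>c_m\ \text{ and } c\text{ changes sign once}.
\end{aligned}\tag{2.2}
$$

In the second line, $l$ can be taken to be the first index with $c_l<0$.

**Proposition 1.** *(i) (Monotone) If $a\in B_n^{(1)}$, then $F_a'\ge0$.*

*(ii) (Unimodal Concave) If $a\in B_n^{(2)}$, then $F_a'(0)>0>F_a'(1)$ and $F_a''\le0$.*

*(iii) (Unimodal) If the slope vector of $a$ changes sign once, then for some $s\in(0,1)$ we have $F_a'>0$ on $(0,s)$ and $F_a'<0$ on $(s,1)$. Thus $F_a$ increases strictly up to its unique maximum point $s$ and decreases strictly afterwards. Moreover, the first $j$ derivatives of $F_a$ vanish at $0$ if $a_0=\dots=a_j$, and vanish at $1$ if $a_{n-j}=\dots=a_n$.*

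*Proof.* Since $\varphi_{i,n}\ge0$, $F_c(0)=c_0$ and $F_c(1)=c_m$, parts (i) and (ii) follow by applying (2.1) once and twice, respectively.

For (iii), choose a non-integer $r$ such that $i<r$ whenever $c_i>0$, and $i>r$ whenever $c_i<0$. For $0<t<1$, put $x=t/(1-t)$. Then

$$
\frac{F_a'(t)}{t^r(1-t)^{m-r}}=\sum_{i=0}^m\binom mi c_i\,x^{i-r}. \tag{2.3}
$$

As $x$ runs over $(0,\infty)$, each positive term decreases strictly from $+\infty$ to $0$, and each negative term decreases strictly from $0$ to $-\infty$. Both kinds occur, so the sum decreases strictly from $+\infty$ to $-\infty$. Its unique zero gives $s$.

Finally, $\sum_i\varphi_{i,n}=1$. Hence $F_a-a_0=\sum_i(a_i-a_0)\varphi_{i,n}$ is divisible by $t^{j+1}$ when $a_0=\dots=a_j$. The other endpoint is symmetric. $\square$

Part (iii) contains Proposition 1(iii) of [2]. The hypothesis there says that $c_{l_1}>0>c_{l_3}$, that $c_i\ge0$ for $i<l_2$, and that $c_i\le0$ for $i\ge l_2$, so $c$ changes sign once. (One must read $l_3\le n-1$, since that hypothesis involves $a_{l_3+1}$.) The endpoint assertions of [2] are the cases $j=l_1$ and $j=n-l_3-1$.

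### 2.2. Approximation under shape restrictions

The next proposition shows that the coefficient restrictions lose nothing in the limit. It also shows that the linear combinations in $\mathcal D_1$ and $\mathcal D_2$ are not needed.

**Proposition 2.** *Let $k\in\{1,2,3\}$. For each $F\in S_k$ there are vectors $a^{(n)}\in B_n^{(k)}$, $n\ge3$, with $d_k(F_{a^{(n)}},F)\to0$. The $d_k$-closure of $\mathcal D_k$ is exactly $S_k$.*

*Proof.* Proposition 1 gives $\mathcal D_k\subset S_k$, because $S_1$ and $S_2$ are convex cones and $F_a'(0)=c_0=0$ for $a\in B_n^{(3)}$. Each $S_k$ is closed, since its defining conditions pass to $d_k$-limits; for $S_3$, first take a subsequence along which the points $s$ converge. It remains to construct $a^{(n)}$.

Let $g$ be continuous and $\eta>0$. Uniform continuity and boundedness give a $K$ with $|g(u)-g(t)|\le\eta+K(u-t)^2$ for all $u,t\in[0,1]$. The weights $\varphi_{i,m}(t)$ are binomial probabilities, so $\sum_i(i/m-t)^2\varphi_{i,m}(t)=t(1-t)/m$. Averaging with these weights yields, for every $m\ge1$ and $c\in\mathbb R^{m+1}$,

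$$
\|F_c-g\|_\infty\le\max_i|c_i-g(i/m)|+\eta+\frac K{4m}. \tag{2.4}
$$

As $\eta$ is arbitrary, $F_c\to g$ uniformly whenever $m\to\infty$ and the maximum tends to $0$.

For $k=1$, take $a_i=F(i/n)$. Then $a\in B_n^{(1)}$, and (2.4), applied in degree $n$ with $g=F$, gives $F_a\to F$.

For $k=2,3$, let $g=F'$ and $j=k-2$, and set

$$
c_j=g(0)+\frac1m,\qquad c_m=g(1)-\frac1m,\qquad c_i=g(i/m)\ \text{ for all other } i. \tag{2.5}
$$

Let $a$ be the vector with $a_0=F(0)$ and slope vector $c$. In both cases $g(0)\ge0\ge g(1)$, so $c_j>0>c_m$. If $k=2$, then $c$ is decreasing because $g$ is. If $k=3$, then $c_0=g(0)=0$, and $c$ changes sign once because $g(i/m)>0$ forces $i/m<s$ while $g(i/m)<0$ forces $i/m>s$. By (2.2), $a\in B_n^{(k)}$.

The maximum in (2.4) is at most $1/m+|g(0)-g(1/m)|$, which tends to $0$. Since $F_a(0)=F(0)$, the mean value theorem gives

$$
d_k(F_a,F)\le2\|F_a'-F'\|_\infty=2\|F_c-g\|_\infty\to0. \qquad\square
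$$

### 2.3. Support of Bernstein priors

The support results now require no further estimates.

**Proposition 3.** *Let $k\in\{1,2,3\}$. Suppose that, for infinitely many $n$, we have $\pi(\{n\}\times U)>0$ for every non-empty relatively open $U\subset B_n^{(k)}$. Then, for every $F\in S_k$ and $\epsilon>0$,*

$$
\pi\{(n,a): n\ge3,\ a\in B_n^{(k)},\ d_k(F_a,F)<\epsilon\}>0 .
$$

*Proof.* The set $U_n=\{a\in B_n^{(k)}:d_k(F_a,F)<\epsilon\}$ is relatively open, because $a\mapsto F_a$ is a linear map on a finite-dimensional space and hence continuous. By Proposition 2, it is non-empty for all large $n$. Some such $n$ satisfies the hypothesis, and then $\pi(\{n\}\times U_n)>0$. $\square$

**Remarks.** (a) The priors in Propositions 3–5 of [2] have the form $p(n)\pi_n(a)$, where $p(n)>0$ and $\pi_n$ has support $B_n^{(k)}$ for infinitely many $n$. They satisfy our hypothesis, so those propositions follow from the cases $k=1,2,3$. We need no density, which is convenient because $B_n^{(3)}$ lies in the hyperplane $a_0=a_1$. We also allow $s\in\{0,1\}$, which their Proposition 5 excludes.

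(b) If, in addition, $\pi$ is concentrated on $\bigcup_n(\{n\}\times B_n^{(k)})$, then the law of $F_a$ has support exactly $S_k$. Indeed, $S_k$ is closed and contains $\mathcal D_k$.

(c) Suppose $k=1$ and $L\le F(0)\le F(1)\le M$. The proof is unchanged if $B_n^{(1)}$ is cut down by $L\le a_0$ and $a_n\le M$, since $a_i=F(i/n)$ obeys these bounds. The corresponding remark in [2] places the lower bound on $F$ at the right endpoint. It must be placed on $F(0)$, as $F(t)=t$ with $L=1/2$ shows.

## 3. Discussion

The proofs in [2] are already elementary, and for monotone approximation we have kept the classical argument. The savings lie in the remaining parts.

- The quotient (2.3) gives the existence and uniqueness of the mode, and the sign of the derivative on either side, in one step. It needs no root counting, and runs of zero slopes create no separate cases.
- Formula (2.5) treats the concave and unimodal classes together. In particular, it covers the unimodal functions whose turning point is an endpoint.
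- One openness argument serves for all three support results and both metrics.

The other route known to us combines the variation diminishing property of the Bernstein basis (see [6] and Goodman [5]; for a survey of the basis, see also [9]) with the convergence of derivatives of Bernstein polynomials (Lorentz [8], Section 1.8). It invokes two stronger theorems and still requires a repair at the endpoints. For example, $F(t)=-t^2$ belongs to both $S_2$ and $S_3$, but its samples $F(i/n)$ never lie in $B_n^{(2)}$ or $B_n^{(3)}$. The argument above uses neither theorem, and the repair is built into (2.5).

Finally, unbounded degree is essential in Proposition 3. The polynomials of degree at most $n_0$ form a closed subspace that contains none of the classes $S_k$, so a prior truncated at $n_0$ cannot have full support.
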